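# σ-DIVERGENCE: AN OPTIMAL SMOOTH DIVERGENCE & THE LIMITS OF ROBUST MINIMUM DIVERGENCE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to constants, how robust a minimum divergence estimator can be when the divergence is chosen without reference to the model. Consider $n$ observations on $N$ cells, with a contamination level $\epsilon$ above the sampling noise. Over all divergences and all ways of estimating them, the optimal worst-case total variation error is of order
$$\min\Big\{1,\ \epsilon+\sqrt{\epsilon\log(1+\rho)}\Big\}.$$
Here $\rho=\frac{N}{n\log n}+\sqrt{\frac{N}{n\log n}}$ under total variation contamination, and $\rho=\frac{N}{n\log n}+\sqrt{\frac{N}{n\log^3 n}}$ under gross errors. The formula holds for every $N$, and the lower bound already holds for models with two members. The upper bound is attained by an explicit, infinitely differentiable relative of the $t$-divergence.

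## 1 PROPOSED σ-DIVERGENCE

Minimizing total variation is robust in every model at the population level (Donoho & Liu, 1988). However, this criterion is not smooth, and it must be estimated from data. Seeking smoothness together with robustness, Paul, Chakraborty & Das (2024) introduced the $t$-divergence $\int(g-f)\tan^{-1}(g-f)\,d\mu$ and studied its influence function on discrete spaces. We ask how robust *any* divergence can be at a given sample size, and whether a smooth one reaches that limit.

Let $F,G$ be distributions on $N\ge2$ cells, with mass functions $f,g$. For $0<\epsilon\le1/4$ we treat two $\epsilon$-neighbourhoods of $F$ in parallel:

- **(tv)** all $G$ with $TV(G,F)\le\epsilon$;
- **(ge)** the gross-error neighbourhood, all $G=(1-\epsilon)F+\epsilon G_1$ with $G_1$ arbitrary.

Throughout, $c,C$ are positive absolute constants whose values may change. For a tuning parameter $B\ge1$, put $(\alpha,\beta)=(1,1)$ in case (tv) and $(\alpha,\beta)=(1-\epsilon,B)$ in case (ge). Define
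$$\kappa=\frac N{Bn},\qquad \rho=\kappa+\frac{\sqrt\kappa}{\beta},\qquad \ell=\log(e+\kappa),\qquad \Phi(\epsilon,B)=\min\Big\{1,\ \epsilon+\sqrt{\epsilon\log(1+\rho)}\Big\}.$$
Changing $\epsilon$ or $B$ by a constant factor changes $\Phi$ by at most a constant factor.

We replace the inverse tangent by the band-limited sigmoid $\sigma(z)=\int_0^z\big(\frac{\sin(t/4)}{t/4}\big)^4dt$. With $a(s)=\sqrt{1+s/\beta^2}$, let
$$m_{\rm tv}(s,v)=\sigma(\sqrt v-\sqrt s)\,\sigma(\sqrt v+\sqrt s),$$
$$m_{\rm ge}(s,v)=m_{\rm tv}(s,v)+\sigma\Big(\sqrt{\tfrac{v-s}{a(s)}}\Big)^2\Big[e^{-(\sqrt v-\sqrt s)^2/(2B)}+e^{-(\sqrt v+\sqrt s)^2/(2B)}\Big].$$
Write $m$ for the relevant function. It is even in each square root, so it is entire in $v$. With $\omega(s)=1+(s+1/\kappa)^{-1}$, the **σ-divergence** is
$$D(G,F)=\frac1{Bn}\sum_x d(Bng_x,\ \alpha Bnf_x),\qquad d(v,u)=\int_u^v m(s,v)\,\omega(s)\,ds .$$
Given the cell counts $K_x$ of a sample, its empirical criterion is
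$$S_\sigma(F)=-\frac1{Bn}\sum_x\int_0^{\alpha Bnf_x}\psi(s,K_x)\,\omega(s)\,ds,\qquad \psi(s,k)=(1+B\partial_v)^k m(s,v)\Big|_{v=0}.$$
The (tv) version does not depend on $\epsilon$. The following properties are proved in Appendix A.

1. $D(G,F)\ge c\,t^2/(t+\min\{1,\rho\})$, where $t=\|g-\alpha f\|_1$.
2. If $G$ lies in the $\epsilon$-neighbourhood of $F$, then $D(G,F)\le C\epsilon\ell$.
3. For a sample from $G$ of $\mathrm{Poisson}(n)$ size, $\mathbb E S_\sigma(F)-D(G,F)$ does not depend on $F$.
4. Adding one observation to any sample changes $S_\sigma(F)$ by at most $Ce^{12B}\ell/n$.
5. $S_\sigma$ is infinitely differentiable in $f$, including at the boundary of the simplex.

## 2 APPLICATIONS

**Application to Robust Statistical Inference** Let $X=(X_1,\dots,X_n)$ be i.i.d. from $G$. A *criterion* is any function $S(F;X)\in(-\infty,\infty]$ of one candidate and the data. It may depend on $N,n,\epsilon$ and on auxiliary randomness, but not on the other members of the model $\mathcal F$. This covers every fixed divergence, combined with any density estimate, bias correction, trimming or penalty.

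When the target is $F\in\mathcal F$, let
$$\mathrm{err}=\max\Big\{TV(\hat F,F):\ \hat F\in\arg\min_{\mathcal F}S(\cdot\,;X)\Big\}.$$
Our lower bounds use only that the values of $S$ are totally ordered, so they also cover breaking ties by a second criterion.

Let $R(N,n,\epsilon)$ be the infimum of those $\delta$ for which some criterion satisfies $\mathbb P(\mathrm{err}>\delta)\le1/n$ for all models with $|\mathcal F|\le n$, all $F\in\mathcal F$, and all $G$ in the $\epsilon$-neighbourhood of $F$.

**Theorem 1.** *Fix $\gamma\in(0,1/2)$. For $n\ge n_0(\gamma)$, $N\ge2$ and $n^{-\gamma}\le\epsilon\le1/4$, and for either neighbourhood,*
$$R(N,n,\epsilon)\asymp\Phi(\epsilon,\log n),$$
*with constants depending only on $\gamma$. The criterion $S_\sigma$ attains this rate.*

Table 1: Order of the optimal error over all divergences.

| Number of cells | Total variation contamination | Gross errors |
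|---|---|---|
| $N\ge2n\log n$ | $\min\{1,\sqrt{\epsilon\log\frac N{n\log n}}\}$ | $\min\{1,\sqrt{\epsilon\log\frac N{n\log n}}\}$ |
| $\frac n{\log n}\le N\le2n\log n$ | $\epsilon+\sqrt\epsilon\,\big(\frac N{n\log n}\big)^{1/4}$ | $\epsilon+\sqrt\epsilon\,\big(\frac N{n\log n}\big)^{1/2}$ |
| $N\le\frac n{\log n}$ | $\epsilon+\sqrt\epsilon\,\big(\frac N{n\log n}\big)^{1/4}$ | $\epsilon+\sqrt\epsilon\,\big(\frac N{n\log^3 n}\big)^{1/4}$ |

Theorem 1 rests on two more precise statements, each valid for either neighbourhood.

**Theorem 2.** *Let $B\ge1$, let $\mathcal F$ be finite, and let $G$ lie in the $\epsilon$-neighbourhood of $F\in\mathcal F$. With probability at least $1-\eta$, minimizing $S_\sigma$ gives*
$$\mathrm{err}\le C\,\Phi(\bar\epsilon,B),\qquad \bar\epsilon=\epsilon+e^{12B}\sqrt{\log(2|\mathcal F|/\eta)/n}.$$

**Theorem 3.** *Let $n$ exceed an absolute constant, and let $S$ be any criterion. In each case below there exist a model $\mathcal F$, a target $F\in\mathcal F$ and a distribution $G$ in its $\epsilon$-neighbourhood with the stated properties.*

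1. *If $\epsilon\ge n^{-1/2}$: $|\mathcal F|=2$ and $\mathbb P\big(\mathrm{err}\ge c\,\Phi(\epsilon,\log n)\big)\ge c\epsilon$.*
2. *If $\epsilon\ge n^{-1/20}$: $\log|\mathcal F|\le n^{5/6}$ and $\mathbb P\big(\mathrm{err}\ge c\,\Phi(\epsilon,\log n)\big)\ge1/2$.*

To obtain Theorem 1, take $B=\frac1{24}(\frac12-\gamma)\log n$ and $\eta=1/n$ in Theorem 2, and note that $c\epsilon>1/n$ in Theorem 3(1). Likewise, $B=\frac1{360}\log n$ and Theorem 3(2) show that $\Phi(\epsilon,\log n)$ is the optimal *expected* error over models with $\log|\mathcal F|\le n^{5/6}$, when $\epsilon\ge n^{-1/20}$.

These are worst-case statements over models, and a particular family may be easier. We make no claim of efficiency at $\epsilon=0$.

**Application to Large Sample Spaces** The estimator of Yatracos (1985) is built from comparisons between pairs of candidates. Its error is $O\big(\epsilon+\sqrt{\log(2|\mathcal F|/\eta)/n}\big)$ for every $N$, which is $O(\epsilon)$ in Theorem 1 and in Theorem 3(2). By Theorem 1, as $\epsilon\to0$, some divergence matches this if and only if
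$$n\log n\gtrsim\frac N{\epsilon^2}\quad\text{(tv)},\qquad\qquad n\log n\gtrsim\frac N\epsilon\ \text{ and }\ n\log^3n\gtrsim\frac N{\epsilon^2}\quad\text{(ge)}.$$
Up to logarithms, this is enough data to learn $G$ with no model at all. Thus smoothness costs only a constant factor, while scoring candidates one at a time has an unbounded cost.

For $p$ binary features and $n\le2^{p/2}$, the optimal error is of order $\min\{1,\sqrt{\epsilon p}\}$. On $\mathbb R$ it is of order one, because cells can be replaced by densities with disjoint supports.

The $t$-divergence with counting measure does not attain these rates. For odd $N$, let $F$ be uniform on $N-1$ cells, and let $G$ contaminate it with mass $\epsilon$ on the last cell. Obtain $F'$ from $G$ by multiplying half of the first $N-1$ masses by $1+\delta$ and the other half by $1-\delta$, where $\delta=\min\{1,\frac\epsilon2\sqrt{N-1}\}$. The $t$-divergence from $G$ is at most $\epsilon^2/4$ for $F'$ and at least $\pi\epsilon^2/4$ for $F$. Yet $TV(F,F')\ge\delta/2$, so this error persists with infinite data.

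**Relation to Earlier Work** Birgé & Massart (1993) showed that minimum contrast estimators can be suboptimal on large models. Haghtalab et al. (2019) studied loss functions on large domains, and Roy et al. (2026) found the efficiency–breakdown frontier within a class of divergences. Closest in formulation, Aiyer et al. (2026) show that pairwise comparison ranks two models in total variation up to a factor of 3, while the likelihood score fails. Theorem 3 applies to every score.

Closest in rate is tolerant testing. Canonne et al. (2021) show that distinguishing $TV(G,F)\le\epsilon$ from $TV(G,F)\ge\delta$ needs $\Omega\big(\frac N{\log N}\max\{\epsilon/\delta^2,\epsilon^2/\delta^4\}\big)$ samples, and they determine its complexity up to a factor $\log N$. Their second term has the scaling of our (tv) rate for $N\lesssim n\log n$.

Their bound does not imply ours. A criterion need only *order* candidates, so it can omit terms depending on $G$ alone, as the likelihood omits the entropy. Indeed, for large $\kappa$, tests lose a factor $\kappa$ in tolerance where $S_\sigma$ loses $\log\kappa$.

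Gaining a logarithm through unbiased estimation of an approximant, with lower bounds from matched Poisson mixtures, follows Valiant & Valiant (2011), Jiao et al. (2015) and Wu & Yang (2016). The complex Gaussian device in Lemma 1 appears in Lepski et al. (1999). Integrating a centred, bounded score is the robust quasi-likelihood idea of Cantoni & Ronchetti (2001). The new ingredients are the functions $m$ and the construction in Appendix C, in which the target and its competitor have almost the same joint law with the data.

## A PROOF OF PROPERTIES

The function $\sigma$ is odd, with $\sigma(t)\asymp\min\{1,t\}$ for $t\ge0$. Also $\sigma(iy)^2\le-y^2$ for real $y$. For complex $\zeta=\xi+iy$,
$$|\sigma(\zeta)|\le Ce^{|y|},\qquad |\sigma'(\zeta)|+|\sigma''(\zeta)|\le Ce^{|y|}(1+|\zeta|)^{-4}.\tag{1}$$
For $s,v\ge0$, each term of $m(s,v)$ has the sign of $v-s$. Hence $d\ge0$.

**Proof of Property 1.** We first show that
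$$|m(s,v)|\ge c\min\{1,\ |v-s|/a(s+v)\}.\tag{2}$$
With $q=\sqrt v+\sqrt s$, we have $|m_{\rm tv}|\ge c\min\{1,|v-s|/q\}\min\{1,q\}$. Treating $q\ge1$ and $q<1$ separately gives (2) in case (tv). In case (ge), if $|\sqrt v-\sqrt s|\ge1$ then $|m_{\rm tv}|\ge c$. Otherwise the bracket in $m_{\rm ge}$ is at least $e^{-1/2}$, and the second term gives (2).

Put $\Delta=|v-u|$ and $z=u+v+1/\kappa$. On the half of the integration interval farther from $v$,
$$|v-s|\ge\Delta/2,\qquad a(s+v)\le\sqrt2\,a(z),\qquad \omega(s)\ge(1+z)/z.$$
Since $a(z)\le1+z$,
$$d(v,u)\ge\frac{c\Delta^2}{\Delta+a(z)}\cdot\frac{1+z}z\ge\frac{c\Delta^2}{\Delta+\min\{z,a(z)\}}.$$
Summing over cells, we have $\sum\Delta_x=Bnt$, $\sum z_x\le3Bn$, and $\sum a(z_x)\le N+\sqrt{3NBn}/\beta\le3Bn\rho$. The Cauchy–Schwarz inequality finishes the proof. □

**Proof of Property 2.** We have $|m(s,v)|\le C\min\{1,|v-s|\}$, always in case (tv) and for $s\le v$ in case (ge). In the latter case $g\ge\alpha f$, so only $s\le v$ occurs. Moreover,
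$$\omega\le2\ \text{ on }[1,\infty),\qquad \int_0^1\omega\le2\ell.\tag{3}$$
Thus $d(v,u)\le C\ell|v-u|$ in every cell. Finally, $\|g-\alpha f\|_1\le2\epsilon$. □

The next two properties need a representation of $\psi$. Put $\Gamma(y)=\exp\{7B+3|y|+y^2/(2B)\}$. For standard normal $Z$, a Gaussian integral gives $\mathbb E\,\Gamma(\sqrt{B/2}\,Z)\le Ce^{12B}$.

**Lemma 1.** *Let $h$ be entire with $|h(\zeta^2)|\le C\Gamma(y)$. Let $\zeta_k=\sqrt{B/2}\,(\chi_{2k+1}+iZ)$, where $\chi_{2k+1}$ is a chi variable with $2k+1$ degrees of freedom, independent of $Z$. Then*
$$(1+B\partial)^kh(0)=\mathbb E\,h(\zeta_k^2).$$
*This sequence has mean $h(v)$ when $k\sim\mathrm{Poisson}(v/B)$.*

*Proof.* Put $b_k=\mathbb Eh(\zeta_k^2)$, a bounded sequence, and let $K\sim\mathrm{Poisson}(v/B)$. The noncentral chi-square law is a Poisson mixture of central ones. Hence $\sqrt{B/2}\,\chi_{2K+1}$ has the law of $|\sqrt v+\sqrt{B/2}\,Z'|$, with $Z'$ standard normal. Since $h(\zeta^2)$ is even and $Z$ is symmetric, the absolute value may be dropped. By the mean value property,
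$$\mathbb Eb_K=\mathbb E\,h\big((\sqrt v+\sqrt{B/2}\,(Z'+iZ))^2\big)=h(v).$$
Thus $\sum_kb_k\mu^k/k!=e^\mu h(B\mu)$. Differentiate $k$ times at $\mu=0$. □

For $b\ge0$, let $H_b(\zeta)=m(b^2,\zeta^2)$. We claim that
$$|H_b(\zeta)|\le C\Gamma(y),\qquad |H_b'(\zeta)|+|H_b''(\zeta)|\le C\Gamma(y)\big(1+\big|b-|\xi|\big|\big)^{-4}.\tag{4}$$
For $m_{\rm tv}$ this follows from (1).

For the extra term in $m_{\rm ge}$, use $a(b^2)\ge\max\{1,b/B\}$ to get $|\zeta^2-b^2|/a(b^2)\le(|\zeta\mp b|+B)^2$ for either sign. Its two summands are therefore bounded by
$$C\exp\Big\{2B+2|\xi\mp b|+2|y|+\frac{y^2-(\xi\mp b)^2}{2B}\Big\}\le C\exp\Big\{7B+2|y|+\frac{y^2}{2B}-|\xi\mp b|\Big\},$$
because $3t-t^2/(2B)\le9B/2$. Cauchy's estimates on unit discs now give (4).

**Proof of Property 3.** The counts are $\mathrm{Poisson}(v_x/B)$ with $v_x=Bng_x$. By (4) and Lemma 1, $\mathbb E\psi(s,K_x)=m(s,v_x)$. Now use $-\int_0^u=\int_u^v-\int_0^v$. □

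**Proof of Property 4.** We have $\partial_vm(b^2,\zeta^2)=H_b'(\zeta)/(2\zeta)=\frac12\int_0^1H_b''(t\zeta)\,dt$. Use the first form for $|\zeta|\ge1$ and the second otherwise. By (4),
$$|\partial_vm(b^2,\zeta^2)|\le C\Gamma(y)(1+|\xi|)^{-1}\big(1+\big|b-|\xi|\big|\big)^{-4}.$$
Substitute $s=b^2$, and use (3) and $b\le(1+|\xi|)(1+|b-|\xi||)$. This gives
$$\int_0^\infty|\partial_vm(s,\zeta^2)|\,\omega(s)\,ds\le C\ell\,\Gamma(y).$$
Lemma 1, applied to $h=\partial_vm(s,\cdot)$, gives $\psi(s,k+1)-\psi(s,k)=B\,\mathbb E\,\partial_vm(s,\zeta_k^2)$. Hence
$$\int_0^\infty|\psi(s,k+1)-\psi(s,k)|\,\omega(s)\,ds\le CBe^{12B}\ell.\qquad\square$$

**Proof of Property 5.** By evenness in the square roots, $m$ is jointly analytic near each point $(s,0)$ with $s\ge0$. So $\psi(\cdot,k)\,\omega$ is analytic on $[0,\infty)$. □

## B PROOF OF THEOREM 2

Couple a sample of size $n$ with one of size $\nu\sim\mathrm{Poisson}(n)$, so that one extends the other. Since $\mathbb E|\nu-n|\le\sqrt n$, Property 4 shows that the two expectations of $S_\sigma(F')$ differ by at most $Ce^{12B}\ell/\sqrt n$, for every $F'$.

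Apply the bounded differences inequality (McDiarmid, 1989) and a union bound. With probability at least $1-\eta$, every $S_\sigma(F')$ with $F'\in\mathcal F$ is within $C\ell(\bar\epsilon-\epsilon)$ of its Poisson expectation. By Properties 2 and 3, every minimizer $\hat F$ then satisfies $D(G,\hat F)\le C\bar\epsilon\ell$.

Put $t=\|g-\alpha\hat f\|_1\le2$. Property 1 gives
$$t^2\le C\bar\epsilon\ell\,(t+\min\{1,\rho\}).$$
If $\kappa\le1$, then $\ell,\rho\le2$ and $t\le C(\bar\epsilon+\sqrt{\bar\epsilon\rho})$. If $\kappa>1$, then $t^2\le C\bar\epsilon\ell\le C\bar\epsilon\log(1+\rho)$. Finally, $\|\hat f-f\|_1\le(t+2\epsilon)/\alpha$. □

## C CONSTRUCTION OF A LEAST FAVOURABLE PAIR

We construct random distributions $F,F',G$, with $G$ close to $F$ and $F'$ far from $F$, such that $(F,X)$ and $(F',X)$ have almost the same law. From now on $B=400\log n$, $n$ is large, and $\epsilon\ge n^{-1/2}$.

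### C.1 A REPRODUCING FORMULA

Let $P_v(k)=e^{-v/B}(v/B)^k/k!$. The map $v\mapsto P_v$ is entire with values in $\ell_1$, and
$$\|P_v\|_1=\exp\{(|v|-\operatorname{Re}v)/B\}.\tag{5}$$
For $w\ge1$ we use one of two settings:

- *one-sided:* $A=\max\{1,\sqrt w/B\}$ and $v(z)=w+Az^2$;
- *two-sided, for $w\ge16$:* $A=\sqrt w$ and $v(z)=(\sqrt w+z)^2$.

Let $I=[w-A,w]$ and $\Omega=\{u\in\mathbb C:|u-w|\le2A\}$. In both settings $1\le A\le\sqrt w$, and $|v(z)-u|\le A(1+|z|)^2$ for $u\in I$ and real $z$.

**Lemma 2.** *There is a kernel $Q(u,z)$, holomorphic in $u\in\Omega$ and real for $u\in I$, such that for $u\in\Omega$ and $z\in\mathbb R$,*
$$|Q(u,z)|\le C(1+|z|)^{-6},\qquad \Big\|P_u-\int_{\mathbb R}Q(u,z)P_{v(z)}\,dz\Big\|_1\le Cn^{-4}.$$

*Proof.* Let $\varphi(z)=\frac1{2\pi}\int\hat\varphi(t)e^{itz}dt$, where $\hat\varphi$ is real, smooth, even, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Then $\varphi$ is entire and decays faster than any power on horizontal strips.

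Suppose $H$ is holomorphic on $|y|\le B/2$, with $\|H(\xi+iy)\|_1\le e^{3y^2/B}$. We show that
$$\Big\|H(\zeta)-\int\varphi(z-\zeta)H(z)\,dz\Big\|_1\le Ce^{-B/96}\le Cn^{-4}\qquad(|\zeta|\le2).\tag{6}$$
By a contour shift, the integral equals $\int\varphi(z)H(\zeta+z)\,dz$. Write $2\varphi(2z)-\varphi(z)=\varphi_+(z)+\varphi_-(z)$, where $\varphi_\pm$ has spectrum in $\pm[1,4]$. Integrating by parts twice gives
$$|\varphi_\pm(\xi\pm iy)|\le Ce^{-y/2}/(1+\xi^2)\qquad(y\ge0).$$
The functions $2^j\varphi(2^j\cdot)$ form an approximate identity. So the difference in (6) telescopes to
$$\sum_{j\ge0}\sum_\pm\int2^j\varphi_\pm(2^jz)H(\zeta+z)\,dz.$$
Shift each contour to $\operatorname{Im}z=\pm B/24$. The $j$th term has norm at most $C\exp\{-2^jB/48+B/96\}$. Summing proves (6).

In the two-sided setting, take $H(\zeta)=P_{v(\zeta)}$, whose norm is $e^{2y^2/B}$ by (5). For $u\in\Omega$ put $\zeta=\sqrt u-\sqrt w$, so that $|\zeta|\le2$. Let $Q(u,z)=\varphi(z-\zeta)$.

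In the one-sided setting, take $H(\zeta)=e^{-\zeta^2/B}P_{v(\zeta)}$. If $A=1$, then $|v|-\operatorname{Re}v\le2y^2$. If $A>1$, then $w=A^2B^2$ and $\operatorname{Re}v\ge3w/4$ on the strip, so
$$|v|-\operatorname{Re}v\le\frac{(\operatorname{Im}v)^2}{2\operatorname{Re}v}\le\frac{8\xi^2y^2}{3B^2}\le\xi^2.$$
Either way $\|H\|_1\le e^{3y^2/B}$. With $\zeta^2=(u-w)/A$, let
$$Q(u,z)=\tfrac12\big[\varphi(z-\zeta)+\varphi(z+\zeta)\big]e^{(\zeta^2-z^2)/B}.$$
This is even in $\zeta$, hence holomorphic in $u$, and it is real for imaginary $\zeta$. Apply (6) at $\pm\zeta$. □

### C.2 ONE CELL

Take levels $0<u_0<\dots<u_r$ in $I$, and put $c_j=1/(u_j-u_{j-1})$. For a function $h$ on $I$ and $0\le j\le r$, define
$$L_jh=c_{j+1}\big(h(u_{j+1})-h(u_j)\big)-c_j\big(h(u_j)-h(u_{j-1})\big),$$
omitting the undefined term when $j=0$ or $j=r$. Then $\sum_jL_jh=0$. For $h$ holomorphic on $\Omega$, Cauchy's estimates give
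$$\sum_j\|L_jh\|\le2\sup_I\|h'\|+2A\sup_I\|h''\|\le\frac6A\sup_\Omega\|h\|.\tag{7}$$
This bound does not depend on the number of levels.

We now define two measures on triples $(U,U',V)$. The coordinates are the unnormalized masses of a cell under $F$, $F'$ and $G$.

- $\Pi_0$ puts mass $c_j$ on each of $(u_{j-1},u_j,u_{j-1})$ and $(u_j,u_{j-1},u_j)$, for $1\le j\le r$.
- With $\nu_j(z)=L_jQ(\cdot,z)$, the measure $\Pi_1$ puts mass $\nu_i^+(z)\nu_j^-(z)\,dz/\sum_l\nu_l^+(z)$ on $(u_i,u_j,v(z))$. Here $0/0=0$.

Let $\Pi=\Pi_0+\Pi_1$. By Lemma 2 and (7), $\sum_j|\nu_j(z)|\le CA^{-1}(1+|z|)^{-6}$. Since $V=U$ under $\Pi_0$, there is an absolute constant $C_0$ with
$$|\Pi_1|\le C_0/A,\qquad\int|V-U|\,d\Pi\le C_0,\qquad\int(V-U)^2d\Pi\le C_0A.\tag{8}$$
In the one-sided setting, $V\ge U$ always.

Consider $\int(1_{\{U'=u_j\}}-1_{\{U=u_j\}})P_V\,d\Pi$. The contribution of $\Pi_0$ is $L_jP$. Because $\sum_j\nu_j=0$, the contribution of $\Pi_1$ is $-\int\nu_j(z)P_{v(z)}dz$. Their sum is $L_j$ applied to the error in Lemma 2. By (7),
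$$\sum_j\Big\|\int(1_{\{U'=u_j\}}-1_{\{U=u_j\}})P_V\,d\Pi\Big\|_1\le Cn^{-4}.\tag{9}$$

### C.3 CHOICE OF LEVELS

Recall that $\kappa=N/(Bn)$.

- If $\kappa\le4e$, let $w=\max\{16,8/\kappa\}$. Use the two-sided setting for (tv) and the one-sided setting for (ge). Put $\theta=A/w$. In both cases $\theta\asymp\rho$.
- If $\kappa>4e$, use the one-sided setting with $w=A=1$. Put $\theta=\min\{\log(\kappa/4),1/\epsilon\}$.

If $\theta<\epsilon$, then $\Phi\asymp\epsilon$ and Theorem 3 is immediate. Indeed, take the model consisting of a point mass $\delta_1$ and $G=(1-\epsilon)\delta_1+\epsilon\delta_2$. Then $G$ lies in the neighbourhood of both members. One member is a minimizer with probability at least $1/2$, and we declare the other to be the target.

So assume $\epsilon\le\theta\le1/\epsilon$. Then $\Phi\asymp\sqrt{\theta\epsilon}$ and $w\le(w/A)^2\le\epsilon^{-2}$. With $C_1=C_0+1$, set
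$$r=\big\lceil\sqrt{C_1\theta/\epsilon}\,\big\rceil,\qquad u_j=we^{-\theta(1-j/r)}.$$
These levels lie in $I$, and $u_0\ge4/\kappa$. As $r\ge\theta$, the quantity $W=\int U\,d\Pi_0=r\coth(\theta/2r)$ lies in $[2r^2/\theta,\,3r^2/\theta]$. Consequently,
$$\frac{2C_1}\epsilon\le W\le\frac{12C_1}\epsilon,\qquad \frac rW\asymp\Phi,\qquad rA\le\frac{rw}A\le W.\tag{10}$$
By (8) and (10), $W_1=\int U\,d\Pi$ satisfies $W\le W_1\le CW$.

### C.4 ALL CELLS

Let $M=\lceil4Bn|\Pi|/W_1\rceil$ and $\tau=M/|\Pi|$. Since $u_0\le W_1/|\Pi|\le w$, we have
$$M\le N,\qquad 4Bn\le\tau W_1\le5Bn,\qquad \tau\asymp Bn\epsilon.$$
Independently for each cell $x\le M$, do the following.

1. Draw $(U_x,U_x',V_x)$ from $\Pi/|\Pi|$.
2. With probability $1/2$, replace $U_x'$ by $U_x$.
3. Draw $K_x\sim P_{V_x}$.

Let $F,F',G$ be the normalizations of $\mathbf U,\mathbf U',\mathbf V$, with zero mass on the remaining cells. By (9),
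$$TV\big(\mathrm{law}(\mathbf U,\mathbf K),\ \mathrm{law}(\mathbf U',\mathbf K)\big)\le C\tau n^{-4}\le n^{-2}.\tag{11}$$

Put $\Sigma=\sum U_x$ and $\Sigma_\pm=\sum(U_x-U_x')_\pm$. Let $\mathcal E$ be the event that
$$\tfrac12\tau W_1\le\Sigma\le2\tau W_1,\qquad\sum|V_x-U_x|\le C_1\tau,\qquad\Sigma_+,\Sigma_-\ge r\tau/4.$$
The relevant moments are as follows.

- $\Sigma$ has mean $\tau W_1$ and variance at most its mean, because either $U\le1$ or $\operatorname{Var}U\le A^2/4\le u_0$.
- By (8), $\sum|V_x-U_x|$ has mean at most $C_0\tau$ and variance at most $C_0A\tau$.
- Each $\Sigma_\pm$ has mean at least $r\tau/2$ and variance at most $A$ times its mean.

Chebyshev's inequality and (10) give
$$\mathbb P(\mathcal E^c)\le\frac{CA}\tau\le\frac C{rBn\epsilon^2}=o(1/r).\tag{12}$$

On $\mathcal E$ we have $\sum|V_x-U_x|\le\epsilon\Sigma$, so $TV(G,F)\le\epsilon$. In the one-sided setting we also have $g\ge f/(1+\epsilon)\ge(1-\epsilon)f$. Thus $G$ lies in the required neighbourhood.

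If $\sum U_x'\ge\Sigma$, then $f-f'\ge(\mathbf U-\mathbf U')/\Sigma$. Otherwise $f'-f\ge(\mathbf U'-\mathbf U)/\Sigma$. Hence, on $\mathcal E$,
$$TV(F,F')\ge\min\{\Sigma_+,\Sigma_-\}/\Sigma\ge c\Phi.\tag{13}$$

To form the sample $X$, arrange the points counted by $\mathbf K$ in random order and keep the first $n$. Use a fixed sample if there are fewer than $n$. Given triples in $\mathcal E$, the number of points is Poisson with mean at least $3n/2$. So $X$ is within $e^{-cn}$, in total variation, of an i.i.d. sample from $G$.

Let $\Xi$ collect the independent randomness used by the ordering and by the criterion. For a vector $\mathbf u$ of levels, write $s(\mathbf u)=S(\mathbf u/\|\mathbf u\|_1;X)$. The function $s$ is determined by $(\mathbf K,\Xi)$.

## D PROOF OF THEOREM 3

**Proof of part (1):** The idea is that no score can increase all the way around a cycle.

For each $k$, regard the probabilities $\mathbb P(U=u_i,U'=u_j,K=k)$, before step 2, as edge weights of a directed graph on $r+1$ vertices. Subtract weighted cycles, including loops, until the graph is acyclic. What remains is a sum of paths with at most $r$ edges, running from vertices of net outflow to vertices of net inflow. By (9), its mass summed over $k$ is at most $Crn^{-4}/|\Pi|$.

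Discard this remainder and renormalize. Since $r\le C\sqrt n$, the law of $(\mathbf U,\mathbf U',\mathbf K)$ changes by at most $rn^{-2}=o(1/r)$.

Under the modified law, each cell draws a count and a cycle of some length $\lambda\le r+1$. After step 2, $(U,U')$ is uniform on the $\lambda$ edges of the cycle together with the $\lambda$ loops at its vertices. Insert just enough of these loops into the cycle to make its length a power of two. Treat the other loops as closed walks of length one. Each cell is now generated by drawing a count and a closed walk, whose length is a power of two not exceeding $2r$, and then a uniform position on that walk.

Condition on the counts, the walks and $\Xi$. Advancing every position by one step permutes the equally likely configurations and sends $\mathbf U$ to $\mathbf U'$. The order of this permutation is at most $2r$. Every orbit contains a step at which $s$ does not increase, so
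$$\mathbb P\big(s(\mathbf U')\le s(\mathbf U)\big)\ge1/(2r).$$

Return to the original law and use (12). For some realization of the triples in $\mathcal E$, an i.i.d. sample from $G$ satisfies $S(F';X)\le S(F;X)$ with probability at least $1/(3r)\ge c\epsilon$. Take $\mathcal F=\{F,F'\}$ and apply (13). □

To raise the failure probability, we add local modifications of $F'$ to the model.

**Lemma 3.** *Let $Y^1,\dots,Y^\Lambda$, with $\Lambda=10^4$, be i.i.d. vectors, each having $J$ independent coordinates. Suppose $\mathbb P(Y^1\in\mathcal A)\ge0.1$. With probability at least $0.98$, one can move $Y^1$ into $\mathcal A$ by replacing at most $3\sqrt J$ of its coordinates with the corresponding coordinates of other copies.*

*Proof.* For $\iota$ uniform on $\{1,\dots,\Lambda\}^J$, let $Y^\iota=(Y_b^{\iota_b})_{b\le J}$ and $\pi=\mathbb P(Y^\iota\in\mathcal A\mid Y^1,\dots,Y^\Lambda)$. Then $\mathbb E\pi\ge0.1$. Two independent indices agree in each coordinate independently with probability $1/\Lambda$. The Hoeffding decomposition of $1_{\mathcal A}$ therefore gives $\operatorname{Var}\pi\le1/(4\Lambda)$. So $\pi\ge0.05$ with probability at least $0.99$.

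By bounded differences, a set of product measure $\pi$ is at Hamming distance more than $h$ from a random point with probability at most $e^{-h^2/J}/\pi$. For $h=3\sqrt J$ and $\pi\ge0.05$, this is below $0.01$. This proves the claim with $Y^\iota$ in place of $Y^1$. The copies are exchangeable separately in each coordinate, so it also holds for $Y^1$. □

**Proof of part (2):** Here $n^{0.9}\le M$ and $\log M\le C\log n+1/\epsilon\le Cn^{1/20}$. Split the cells into $J=\lfloor\sqrt n\rfloor$ blocks of size at most $2M/J$.

By (8), (10) and the moment bounds of Section C.4, the variables $K_x+|U_x-U_x'|$ have total mean and total variance at most $CBn$. Apply Chebyshev's inequality to each block and take a union bound. With probability $1-O(1/B)$, their sum over every block is at most $T=CB\sqrt n$.

*The model.* It must be chosen without seeing the counts. For each block $b$ and each possible count vector $\mathbf k$ on it, draw $\Lambda-1$ vectors from the law of $\mathbf U_b'$ given $\mathbf K_b=\mathbf k$, independently of everything else. The *dictionary* of block $b$ consists of the draws indexed by count vectors with total at most $T$. It has at most $\Lambda(M+1)^T$ entries.

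Consider all vectors obtained from $\mathbf U'$ by replacing at most $3\sqrt J$ blocks with dictionary entries. Let $\mathcal F$ consist of $F$ and those normalizations of these vectors that are at distance at least $r/(16W_1)\ge c\Phi$ from $F$. Then
$$\log|\mathcal F|\le C\sqrt J\,T\log M\le Cn^{4/5}\log n\le n^{5/6}.$$

*A wrong member wins.* Given $(\mathbf K,\Xi)$, the blocks of $\mathbf U'$ are independent. Let $q$ be the lower $0.1$-quantile of $s(\mathbf U')$ under this conditioning. Then $\mathbb P(s(\mathbf U')\ge q)\ge0.9$, and (11) gives
$$\mathbb P(s(\mathbf U)\ge q)\ge0.9-n^{-2}.$$

The draws indexed by the observed counts form $\Lambda-1$ conditionally independent copies of $\mathbf U'$. Apply Lemma 3 to $\mathcal A=\{s\le q\}$. With probability at least $0.98$, we obtain a vector $\mathbf u$ with $s(\mathbf u)\le q$ that differs from $\mathbf U'$ in at most $3\sqrt J$ blocks.

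Suppose also that $\mathcal E$ holds and all block sums are at most $T$. Then the replacements are dictionary entries. They reduce each of $\Sigma_\pm$ by at most $3\sqrt J\,T\le CBn^{3/4}\le r\tau/8$. The argument for (13) shows that the normalization of $\mathbf u$ belongs to $\mathcal F\setminus\{F\}$.

Thus, with probability at least $0.88-o(1)$, the event $\mathcal E$ holds and some member of $\mathcal F\setminus\{F\}$ scores no more than $F$. In that case $\mathrm{err}\ge c\Phi$. By averaging, we can fix the dictionaries and triples in $\mathcal E$ for which this happens with probability at least $1/2$ under i.i.d. sampling from $G$. □
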